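# One Inequality Is Enough: A Short Analysis of Bandits with General Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bandits with general constraints, a learner collects rewards while keeping $m$ cumulative costs small. Bernasconi, Castiglioni and Celli showed that a weakly adaptive primal algorithm, paired with online gradient descent on the multipliers, solves this problem without knowing the Slater parameter $\rho$. Violations are sublinear, regret is sublinear on stochastic inputs, and a $\rho/(1+\rho)$ fraction of the optimum is collected on adversarial inputs. We prove this theorem in about a page, for the same algorithm and learning rate, using no external result beyond Hoeffding's lemma. One drift inequality gives both their "self-bounding" lemma and the reward guarantees. The resulting regret and violation bounds are smaller by a factor of $m$. With a different dual norm, the same proof leaves only a logarithmic dependence on $m$.

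## 1 Introduction

We study a learner who acts for $T$ rounds under $m$ long-term constraints. Playing $x_t\in\mathcal X$ earns $f_t(x_t)\in[0,1]$ and incurs costs $g_t(x_t)\in[-1,1]^m$, and only these values are revealed. The learner wants a large total reward while keeping every coordinate of $\sum_t g_t(x_t)$ below $o(T)$. It is not told whether the inputs are stochastic or adversarial, nor the margin $\rho$ by which the constraints can be satisfied.

Bernasconi, Castiglioni and Celli [2] give a primal-dual algorithm for both input models. Their theorem rests on a self-bounding lemma: the Lagrange multipliers $\lambda_t$ stay of size $O(m/\rho)$, although nothing caps them. This paper gives a simpler proof of the lemma and the theorem.

### 1.1 Technical Challenges

The difficulty is a circularity. To bound the multipliers one needs small primal regret. But the primal algorithm is a black box whose regret grows with the *square* of the largest multiplier. On stochastic inputs the circularity appears again, because the multipliers also set the size of the noise.

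The proof in [2] argues by contradiction. It isolates an excursion of $\|\lambda_t\|_1$ between two thresholds and bounds its duration from below. It then cuts the excursion, separately for each constraint, at the last zero of that multiplier. An interval regret bound for gradient descent is applied to each piece, with two different comparators. The outcome is compared with the primal regret bound to show that the excursion is too short.

### 1.2 Contributions

We do not try to overcome the primal regret with the negative drift of the multipliers. The regret is quadratic in the multipliers, and so is the classical potential $\|\lambda_t\|_2^2$, so *the potential itself can absorb the regret*. The noise obeys a quadratic bound too, and is absorbed in the same way. For $N=\max_t\|\lambda_t\|_2$ this gives
$$
N^2\le \frac1{\rho^2}+\frac{(1+N)^2}{100},
$$
and solving for $N$ proves the self-bounding lemma.

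The argument needs no estimate of excursion lengths, no coordinate-wise case analysis, no choice of dual comparators, and no stopping or truncation of the noise. It treats both input models together. It also sharpens the bounds. In the table, $B$ is the larger of the unit-scale primal regret and a term of order $\widetilde O(\sqrt T)$.

| | In [2] | Here |
|---|---|---|
| $\max_t\lVert\lambda_t\rVert_1$ | $13m/\rho$ (Lemma 6.2) | $2\sqrt m/\rho$ |
| Violation | $\widetilde O(m^2B/\rho)$ (Theorem 7.1) | $1600\,mB/\rho$ |
| Additive loss in reward | $\widetilde O(m^2B/\rho^2)$ (Theorems 7.2, 7.3) | $27\,mB/\rho^2$ |

The complete proof is in Appendices A and B.

## 2 Related Work

**Bandits with constraints.** Bandits with knapsacks originate in [1], and the Lagrangian game between two regret minimizers is due to [11]. Castiglioni, Celli and Kroer [5] first used weak adaptivity to bound multipliers, for one budget and one return-on-investment constraint. The method was extended to replenishable resources in [3] and to general constraints in [2]. Chiefari et al. [7] use the same contradiction scheme in online resource allocation. The deduction of violations from multipliers and the adversarial comparator in Appendix B are taken from [2, 5].

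**Drift arguments.** The squared-norm potential is classical. Under Slater's condition it bounds dual subgradient iterates [12] and virtual queues [13, 17]. Neely and Yu [13] sum the drift over a fixed window, for a specific gradient-based primal update whose error term does not grow with the queues. Yu, Neely and Wei [17] handle stochastic constraints through a multi-step drift lemma. Inequalities that combine drift with the regret of a subroutine also appear in [15, 16].

The closest short argument is that of Chiefari, Stradi and Marchesi [8, Lemma 4.1], who obtain a bound of order $\sqrt m$ over the margin from the same potential. Their learner sees the input before acting, and one action is safe for every input. The drift is therefore nonpositive in every round in which the multipliers are large, and the circularity of Section 1.1 does not arise. We use the same one-step estimate. What we add is the absorption of regret and noise, which makes that estimate sufficient for the theorem of [2].

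**Other approaches.** For finitely many arms, [4] obtains a logarithmic dependence on $m$ by replacing the primal-dual scheme with optimistic estimates of the constraints. That analysis concerns a different algorithm and does not cover a black-box primal learner.

## 3 Preliminaries

Write $[T]=\{1,\dots,T\}$. An interval is a set of consecutive rounds. A strategy is a distribution $\xi\in\Delta(\mathcal X)$, and $h(\xi)$ means $\mathbb E_{x\sim\xi}[h(x)]$. The input of round $t$ is a pair $f_t:\mathcal X\to[0,1]$, $g_t:\mathcal X\to[-1,1]^m$. Reward and violation are
$$
\mathrm{Rew}=\sum_{t=1}^T f_t(x_t),\qquad V(r)=\max_{i\in[m]}\sum_{t=1}^r g_{t,i}(x_t).
$$

In the *adversarial* setting the inputs are an arbitrary sequence fixed in advance. In the *stochastic* setting they are i.i.d. Let $\bar f_t=\mathbb E f_t$ and $\bar g_t=\mathbb E g_t$, so the bars have no effect in the adversarial setting. In both settings, the input of round $t$ is independent of the history before that round.

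### 3.1 Baselines

The two baselines are
$$
\mathrm{Opt}_{\rm Adv}=\sup_{x\in\mathcal X}\sum_{t=1}^T f_t(x),\qquad
\mathrm{Opt}_{\rm Stoc}=T\cdot\sup\{\bar f_1(\xi):\ \bar g_1(\xi)\le0\}.
$$
The Slater parameter is
$$
\rho=\sup_{\xi\in\Delta(\mathcal X)}\ \min_{t\in[T],\,i\in[m]}\big(-\bar g_{t,i}(\xi)\big)\le1 .
$$
It equals $\rho_{\rm Adv}$ or $\rho_{\rm Stoc}$ of [2], according to the setting.

**Assumption 3.1.** We have $\rho>0$. The learner does not know its value.

We argue as if these suprema are attained, and write $\xi^\circ$ for a strategy attaining $\rho$. The end of Appendix B removes this convention.

## 4 Lagrangian Framework

We analyze the algorithm of [2], with online gradient descent as the dual player.

> **Algorithm 1.** Set $\lambda_1=0\in\mathbb R^m$. For $t=1,\dots,T$:
> 1. Play the action $x_t$ proposed by the primal algorithm $\mathrm{Alg_P}$.
> 2. Give $\mathrm{Alg_P}$ the value $u_t(x_t)$, where $u_t(x)=f_t(x)-\langle\lambda_t,g_t(x)\rangle$.
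> 3. Set $\lambda_{t+1}=[\lambda_t+\eta\, g_t(x_t)]^+$, taking positive parts coordinate-wise.

Fix $\delta\in(0,1)$.

**Definition 4.1.** $\mathrm{Alg_P}$ is *2-scale-free and weakly adaptive*, with bound $R=R(T,\delta,\mathcal X)$, if with probability at least $1-\delta$ every interval $I\subseteq[T]$ satisfies
$$
\sup_{x\in\mathcal X}\sum_{t\in I}\big(u_t(x)-u_t(x_t)\big)\le L^2R,
\qquad\text{where } L=\sup_{t\in[T],\,x\in\mathcal X}|u_t(x)|. \tag{1}
$$

The guarantee is simultaneous over intervals, as in [2, Sections 5.2 and 8]. The proof in [2] also needs this, since it uses a random interval. A guarantee for each fixed interval at confidence $\delta/T^2$ implies it by a union bound.

From now on $\mathrm{Alg_P}$ satisfies Definition 4.1, and the learning rate is that of [2]:
$$
E=\sqrt{16T\log(2T/\delta)},\qquad B=\max\{R,E\},\qquad \eta=\frac1{800\,mB}.
$$
Note that $B\ge\sqrt T\ge 1$. Under the convention $R=\widetilde\Omega(\sqrt T)$ of [2, Remark 6.3], we have $B=\widetilde O(R)$.

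Let $\delta_*=\delta$ in the adversarial setting and $\delta_*=\delta+\delta^8$ in the stochastic setting. The conclusions of Sections 5 and 6 hold simultaneously with probability at least $1-\delta_*$.

**Remark 4.2.** The statements in [2] write $1-\delta$ in both settings. However, the stochastic proof there intersects the event (1) with a concentration event that has its own failure probability $\delta$. Our second event costs only $\delta^8$. Running the algorithm with $\delta/2$ in place of $\delta$ gives confidence $1-\delta$ in both settings.

## 5 Self-Bounding Lemma

The first result bounds the multipliers by a quantity the algorithm never sees.

**Lemma 5.1 (Self-bounding lemma).** In both settings, with probability at least $1-\delta_*$, every $t\in[T+1]$ satisfies
$$
\|\lambda_t\|_2\le\frac2\rho,\qquad\text{and hence}\qquad\|\lambda_t\|_1\le\frac{2\sqrt m}{\rho}.
$$

To see why, look back from any round to the last time the norm was at most $1/\rho$. Since then, the comparison with $\xi^\circ$ has contributed only negative drift. Any growth of $\|\lambda_t\|_2^2$ must come from regret, noise and discretization. With the chosen $\eta$, these add up to at most one percent of $(1+\max_t\|\lambda_t\|_2)^2$. Appendix A gives the proof.

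## 6 General Guarantees

We begin with the constraints.

**Theorem 6.1.** In both settings, with probability at least $1-\delta_*$, every $r\in[T]$ satisfies
$$
V(r)\le\frac{1600\,mB}{\rho}.
$$

The next two results concern the reward. They come from the inequality that proves Lemma 5.1, applied to the whole horizon with a feasible comparator.

**Theorem 6.2.** In the adversarial setting, with probability at least $1-\delta$,
$$
\mathrm{Rew}\ge\frac{\rho}{1+\rho}\,\mathrm{Opt}_{\rm Adv}-\frac{27\,mB}{\rho^2}.
$$

**Theorem 6.3.** In the stochastic setting, with probability at least $1-\delta_*$,
$$
\mathrm{Rew}\ge \mathrm{Opt}_{\rm Stoc}-\frac{27\,mB}{\rho^2}.
$$

## 7 Applications

Nothing in this section is needed for the results above.

### 7.1 Bandits with General Constraints

To apply the theorems, one only has to supply a primal algorithm. For $K$ arms, EXP3-SIX [14] satisfies Definition 4.1 with $R=O(\sqrt{KT}\log(KT/\delta))$; see [5] and [2, Section 8.1]. In both settings the violation is then $\widetilde O(m\sqrt{KT}/\rho)$, and the additive loss in reward is $\widetilde O(m\sqrt{KT}/\rho^2)$.

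### 7.2 Many Constraints

The proof uses very little about the Euclidean norm. We can therefore replace it by the $p$-norm potential familiar from prediction with expert advice [6, Chapter 2]. Let
$$
p=2\max\{1,\log_2m\},\qquad B'=\max\{B,\sqrt{pT}\},\qquad \eta=\frac{1}{1600B'}.
$$
Starting from $q_1=0$, replace the dual update by
$$
q_{t+1}=[q_t+\eta\, g_t(x_t)]^+,\qquad \lambda_{t,i}=\frac{q_{t,i}^{\,p-1}}{\|q_t\|_p^{\,p-2}},
$$
with $\lambda_t=0$ when $q_t=0$.

**Proposition 7.1.** For this variant, Theorems 6.1–6.3 hold with $mB$ replaced by $2B'$.

Thus, for any primal algorithm satisfying Definition 4.1, the reduction depends on $m$ only through a term of order $\sqrt{T\log m}$ in $B'$.

## Appendix A. Proof of Lemma 5.1

Define
$$
N=\max_{t\in[T+1]}\|\lambda_t\|_2,\qquad \Lambda=\sqrt m\,(1+N),\qquad
\bar u_t(\xi)=\bar f_t(\xi)-\langle\lambda_t,\bar g_t(\xi)\rangle .
$$
The random variables $N$ and $\Lambda$ are finite, and we assume no further bound on them. Since $|u_t(x)|\le1+\|\lambda_t\|_1\le\Lambda$, we have $L\le\Lambda$ and $\Lambda\ge1$.

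We first show that the noise satisfies a bound of the same form as (1). This is the usual exponential-moment argument, with a parameter that does not depend on the scale. It uses Hoeffding's lemma [10]: if $Y\in[-\ell,\ell]$, then $\mathbb E\,e^{\theta(\mathbb EY-Y)}\le e^{\theta^2\ell^2/2}$ for all real $\theta$.

**Lemma A.1.** For a fixed strategy $\xi$ and a fixed interval $I$, with probability at least $1-(\delta/2T)^8$,
$$
\sum_{t\in I}\big(\bar u_t(\xi)-u_t(\xi)\big)\le\Lambda^2E. \tag{2}
$$

*Proof.* Put $D_t=\bar u_t(\xi)-u_t(\xi)$, $\ell_t=1+\|\lambda_t\|_1$ and $\theta=E/T$. Given the history before round $t$, the vector $\lambda_t$ is fixed, and $u_t(\xi)\in[-\ell_t,\ell_t]$ has mean $\bar u_t(\xi)$. Hoeffding's lemma and the tower rule give
$$
\mathbb E\exp\sum_{t\in I}\Big(\theta D_t-\frac{\theta^2\ell_t^2}{2}\Big)\le1 .
$$
By Markov's inequality, the sum in the exponent exceeds $\theta E/2$ with probability at most $e^{-E^2/(2T)}=(\delta/2T)^8$. Otherwise,
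$$
\sum_{t\in I}D_t\le\frac E2+\frac\theta2\,T\Lambda^2\le\Lambda^2E. \qquad\square
$$

Fix a second non-random strategy $\xi^\star$, to be chosen in Appendix B. Let $\mathcal G$ be the event that (1) and (2) hold for all intervals and both $\xi\in\{\xi^\circ,\xi^\star\}$. In the adversarial setting the left side of (2) is zero. In the stochastic setting a union bound over (2) costs at most $2T^2(\delta/2T)^8\le\delta^8$. Hence $\Pr(\mathcal G)\ge1-\delta_*$. The rest of the argument is deterministic.

**Lemma A.2.** On $\mathcal G$, for $\xi\in\{\xi^\circ,\xi^\star\}$ and $1\le s\le r\le T$,
$$
\frac{\|\lambda_{r+1}\|_2^2-\|\lambda_s\|_2^2}{2\eta}\ \le\ \sum_{t=s}^r\big(f_t(x_t)-\bar u_t(\xi)\big)+3\Lambda^2B. \tag{3}
$$

*Proof.* Taking positive parts does not increase the norm, so
$$
\|\lambda_{t+1}\|_2^2\le\|\lambda_t\|_2^2+2\eta\langle\lambda_t,g_t(x_t)\rangle+\eta^2m. \tag{4}
$$
Since $\langle\lambda_t,g_t(x_t)\rangle=f_t(x_t)-u_t(x_t)$, summing shows that the left side of (3) is at most
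$$
\sum_{t=s}^r\big(f_t(x_t)-u_t(x_t)\big)+\frac{\eta mT}2 .
$$
Replacing $u_t(x_t)$ by $u_t(\xi)$ costs at most $\Lambda^2R$, by (1) averaged over $x\sim\xi$. Replacing $u_t(\xi)$ by $\bar u_t(\xi)$ costs at most $\Lambda^2E$, by (2). Finally, $\eta mT/2=T/(1600B)\le B$. Each of these three terms is at most $\Lambda^2B$. $\square$

**Proof of Lemma 5.1.** Work on $\mathcal G$ and fix $r\in[T]$. Let $s\le r$ be the last round with $\|\lambda_s\|_2\le1/\rho$. It exists because $\lambda_1=0$. Since $\lambda_t\ge0$ and every coordinate of $\bar g_t(\xi^\circ)$ is at most $-\rho$,
$$
f_t(x_t)-\bar u_t(\xi^\circ)\le1-\rho\|\lambda_t\|_1\le1-\rho\|\lambda_t\|_2 .
$$
This is at most $1$ for $t=s$, and negative for $s<t\le r$. So for $\xi=\xi^\circ$ the sum in (3) is at most $1\le\Lambda^2B$, and
$$
\|\lambda_{r+1}\|_2^2\le\frac1{\rho^2}+8\eta B\Lambda^2=\frac1{\rho^2}+\frac{(1+N)^2}{100}.
$$
Maximizing over $r$ and taking square roots gives $N\le1/\rho+(1+N)/10$. As $\rho\le1$, it follows that $N\le 11/(9\rho)\le2/\rho$. $\square$

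## Appendix B. Proofs for Section 6

We work on $\mathcal G$, where $N\le2/\rho$ and therefore $\Lambda^2\le9m/\rho^2$.

**Proof of Theorem 6.1.** The update gives $\eta\, g_{t,i}(x_t)\le\lambda_{t+1,i}-\lambda_{t,i}$. Summing over $t\le r$ yields $V(r)\le N/\eta\le1600\,mB/\rho$. $\square$

**Proof of Theorems 6.2 and 6.3.** Suppose that $\bar g_t(\xi^\star)\le0$ for all $t$, so that $\bar u_t(\xi^\star)\ge\bar f_t(\xi^\star)$. Apply (3) with $\xi=\xi^\star$, $s=1$ and $r=T$. Its left side is nonnegative, so
$$
\mathrm{Rew}\ge\sum_{t=1}^T\bar f_t(\xi^\star)-\frac{27\,mB}{\rho^2}.
$$
In the stochastic setting, take for $\xi^\star$ the strategy attaining $\mathrm{Opt}_{\rm Stoc}$.

In the adversarial setting, let $\xi^\star$ play the action attaining $\mathrm{Opt}_{\rm Adv}$ with probability $\alpha=\rho/(1+\rho)$, and follow $\xi^\circ$ otherwise. Then $g_{t,i}(\xi^\star)\le\alpha-(1-\alpha)\rho=0$ and $\sum_tf_t(\xi^\star)\ge\alpha\,\mathrm{Opt}_{\rm Adv}$. $\square$

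**Suprema that are not attained.** Run the proofs with strategies of margin $\rho_n\uparrow\rho$ and with comparators built from points within $1/n$ of the baseline. The algorithm does not depend on these choices. The resulting conclusions form a decreasing sequence of events, each of probability at least $1-\delta_*$. The stated bounds hold on their intersection.

## Appendix C. Proof for Section 7

**Proof of Proposition 7.1.** We use the following smoothness inequality [9]. For $p\ge2$ and $q,v\in\mathbb R^m$, if $\lambda$ is the gradient of $\frac12\|\cdot\|_p^2$ at $q$, then
$$
\|q+v\|_p^2\le\|q\|_p^2+2\langle\lambda,v\rangle+(p-1)\|v\|_p^2 .
$$
Our $\lambda_t$ is this gradient at $q_t$, and $m^{1/p}\le\sqrt2$. In place of (4) we therefore have
$$
\|q_{t+1}\|_p^2\le\|q_t\|_p^2+2\eta\langle\lambda_t,g_t(x_t)\rangle+2(p-1)\eta^2 .
$$
Direct computation gives $\|\lambda_t\|_{p/(p-1)}=\|q_t\|_p$. By monotonicity of norms and Hölder's inequality,
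$$
\|q_t\|_p\le\|\lambda_t\|_1\le\sqrt2\,\|q_t\|_p .
$$

Set $N=\max_{t\in[T+1]}\|q_t\|_p$ and $\Lambda=\sqrt2(1+N)$. Then $1+\|\lambda_t\|_1\le\Lambda$, so Lemma A.1 is unchanged. Since $(p-1)\eta T\le B'$, inequality (3) holds with $\|q_t\|_p$ in place of $\|\lambda_t\|_2$ and $B'$ in place of $B$.

We again have $8\eta B'\Lambda^2=(1+N)^2/100$, so the proof of Lemma 5.1 gives $N\le2/\rho$. Appendix B, with the violations telescoped through $q_t$, now bounds the violation by $N/\eta\le3200B'/\rho$ and the additive loss in reward by $3\Lambda^2B'\le54B'/\rho^2$. $\square$
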